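\documentclass[amsmath,amssymb,aps]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Distribution of the number of fragments in the integrable asymmetric fragmentation process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine into how many pieces a semi-infinite cluster breaks under the totally asymmetric fragmentation process with fixed parameter $0<p<1$, and under its continuous-time limit, the TASEP. For this step initial condition the number of fragments obeys a local central limit theorem and is asymptotically independent of the current across any one bond. For the TASEP its mean and variance grow as $t/3$ and $t/15$. We also obtain the generating function of its large deviations in closed form. The Gaussian law follows from a coupling of the entire configuration with the local equilibrium product measure. The two configurations differ at $t^{2/3+o(1)}$ sites on average. Yet the sums of any fixed local observable agree up to $t^{1/3+o(1)}$, once the density fluctuations of the product measure are subtracted. Both exponents are optimal.
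\end{abstract}

\maketitle

\section{Introduction}

Most exact results on the fluctuations of driven lattice gases out of equilibrium concern the conserved density and its current. R\'akos and Sch\"utz \cite{Rako05} obtained one such result for a model of Priezzhev in which clusters of particles break up and merge. They started from a single semi-infinite cluster and derived the Tracy-Widom law for the current, as Johansson had done for the totally asymmetric simple exclusion process (TASEP) \cite{Joha00}. Their picture of the dynamics suggests a question which the distribution of the current does not answer: into how many fragments has the cluster broken by time $t$?

The model has occupation numbers $\eta_x\in\{0,1\}$, $x\in\mathbb Z$, and a cluster is a maximal string of occupied sites. Fix $0<p<1$ and put $q=1-p$. In each time step, independently for all clusters, the front $n'$ particles of a cluster of size $n$ advance by one site. This has probability $qp^{n'}$ for $0\le n'<n$ and probability $p^n$ for $n'=n$. The limit $p\to0$ with $pt$ fixed is the TASEP with unit rate, which we treat alongside. Throughout, the initial state is the step, in which exactly the sites $x\le0$ are occupied. The number of finite clusters at time $t$ is
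\be
K_t=\sum_x(1-\eta_x)\eta_{x+1}.
\ee

For the TASEP, local equilibrium \cite{Rost81} describes any fixed window of sites, and the leading term $t/3$ of $\E K_t$ is known; see Hitczenko and Weso{\l}owski \cite{Hitc25}, where the $K_t+1$ particles that are free to move are called active. In the related last passage model, closeness to equilibrium in total variation holds on windows of length $o(t^{2/3})$ \cite{Bala21}. But $K_t$ collects contributions from the whole rarefaction fan, and on this scale the product measure predicts the wrong fluctuations. Since $K_t$ counts the corners of a Young diagram, we also mention the central limit theorems for corners under the uniform \cite{Goh95} and Plancherel \cite{Tolm12} measures and for tree-like tableaux \cite{Hitc18}. To our knowledge neither the variance nor the limit law of $K_t$ has been found, even for the TASEP. The large deviation theory of the density profile \cite{Quas21} does not cover $K_t$, which is not a function of that profile.

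We prove that $K_t$ has Gaussian fluctuations of order $\sqrt t$ and we compute its large deviations. For the TASEP the results read
\be
\frac{K_t-t/3}{\sqrt{t/15}}\Rightarrow\mathcal N(0,1),\qquad
\lim_{t\to\infty}\frac1t\ln\E\,e^{sK_t}
=\frac{\operatorname{artanh}\sqrt{1-e^{-s}}}{\sqrt{1-e^{-s}}}-1 .
\ee
This variance is half of the value $2t/15$ given by local equilibrium. The central limit theorem extends to sums of arbitrary local observables. It comes from a sharp comparison between the true distribution and the product measure on the whole lattice.

In Sec.~\ref{sec:conf} we collect what is needed about the current and show that the probability of a configuration can only decrease when a particle is moved to the right. In Sec.~\ref{sec:coup} this leads to the comparison with local equilibrium (Theorem~\ref{th1}). Sec.~\ref{sec:frag} contains the limit laws (Theorem~\ref{th2}) and the large deviations (Theorem~\ref{th3}), and Sec.~\ref{sec:concl} our conclusions. A uniform bound on the current and some integrals are left to the appendices.

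\section{Probability of a configuration}
\label{sec:conf}

\subsection{Known results}

\subsubsection{Density profile}

Write $\chi=\rho(1-\rho)$. The stationary current is $j(\rho)=p\chi/(1-p\rho)$ for the fragmentation process and $j(\rho)=\chi$ for the TASEP. In the fan $v_-\le v\le v_+$, where $v=x/t$, the Euler profile solves $j'(\rho)=v$. With $\cJ(v)=\int_v^\infty\rho$ one has, for the two models respectively,
\begin{align}
\rho(v)&=\frac1p\Big(1-\sqrt{\frac q{1-v}}\Big), &
\cJ(v)&=\frac{(\sqrt{1-v}-\sqrt q)^2}{p}, & -p/q\le v&\le p,\\
\rho(v)&=\frac{1-v}2, & \cJ(v)&=\frac{(1-v)^2}4, & -1\le v&\le1 .
\end{align}
To the left of the fan $\rho=1$ and $\cJ=-v$, and to the right both vanish. We put $\rho_x=\rho(x/t)$. This sequence is nonincreasing, and its increments are $O(1/t)$.

\subsubsection{Current fluctuations}

Let $J(x,t)=\sum_{y>x}\eta_y$ and $x^\pm=\max(\pm x,0)$. Then $J(x,t)-x^-$ is the integrated current across the bond $(x,x+1)$. Let $P(M,N,t)$ be the probability that the $N$th particle from the right has hopped at least $M$ times. For $M,N\ge1$ and $x=M-N$ it equals $\Prob[J(x,t)\ge N]$. It is shown in \cite{Joha00,Rako05} that, with $L=\min(M,N)$,
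\be
\label{ens}
P(M,N,t)=\frac1Z\int_{[0,T)^L}\prod_{i<k}(y_i-y_k)^2\prod_{i=1}^Lw(dy_i),
\ee
where $Z$ is the same integral over $[0,\infty)^L$. For the TASEP, $T=t$ and $w(dy)=y^{|x|}e^{-y}dy$. For the fragmentation process, $T=pt$ and $w$ gives mass $\binom{h+|x|}{h}q^h$ to the point $p(h+x^+)$, $h=0,1,\dots$. (For $M<N$ this uses the relation $P(M,N,t)=P(N,M,t+N-M)$ of \cite{Rako05}.)

Theorems 1.1 and 1.6 of \cite{Joha00} bound (\ref{ens}) by $e^{-ct^2}$ when $(M/t,N/t)$ tends to a point with positive coordinates strictly beyond the limit shape. Hence for all real $v$ and $\epsilon>0$
\be
\label{fast}
\lim_{t\to\infty}\frac1t\ln\Prob\big[J([vt],t)>t\cJ(v)+\epsilon t\big]=-\infty .
\ee

For random variables depending on $t\ge2$ we write $X=O_*(t^a)$ if
\be
(\E|X|^r)^{1/r}\le C_{r,\epsilon}\,t^{a+\epsilon}\qquad\text{for all }r\ge1,\ \epsilon>0 .
\ee
Constants may depend on $p$ and on the observable, but not on lattice positions. The maximum of polynomially many such variables is again $O_*(t^a)$, as one sees by taking $r$ large. We need the fact that the current fluctuates on the scale $t^{1/3}$, in the form
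\be
\label{rigid}
\sup_I\Big|\sum_{x\in I}(\eta_x-\rho_x)\Big|=O_*(t^{1/3}),
\ee
where $I$ runs over all intervals of $\mathbb Z$. Much finer tail estimates exist in a fixed direction \cite{Joha00,Baik01}. Since we need uniformity up to the edges of the fan, we derive (\ref{rigid}) from (\ref{ens}) in Appendix~\ref{app:rigid}.

\subsection{Calculation}

A configuration corresponds to a Young diagram $\lambda$, whose row $\lambda_n$ is the number of hops made by the $n$th particle. The column $\lambda'_m$ is the number of particles that have passed the $m$th hole. Moving one particle to the right adds one box, and $\lambda\subseteq\mu$ means that $J_\lambda(x)\le J_\mu(x)$ for all $x$. Put
\be
P_t(\lambda)=\Prob[\lambda(t)=\lambda],\qquad G_t(\lambda)=\Prob[\lambda(t)\supseteq\lambda].
\ee
With $\alpha=\ln(1/q)$ for the fragmentation process and $\alpha=1$ for the TASEP, we claim that
\be
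\label{id}
P_t(\lambda)=e^{-\alpha t}G_t(\lambda).
\ee
We do not regard this identity as new. It is implicit in the formulas for transition probabilities and multipoint distributions in terms of Grothendieck polynomials \cite{Iwao23}, and it is closely related to the description by nonintersecting paths \cite{Joha03}. A direct proof is short.

Let $g_m$ be independent with $\Prob[g_m\ge n]=p^n$, and set $\lambda'_0=\infty$. The fragmentation rule says
\be
\label{rule}
\lambda'_m(t+1)=\min\{\lambda'_m(t)+g_m,\ \lambda'_{m-1}(t)\}.
\ee
A step $\nu\to\lambda$ is thus possible when $\lambda'_{m+1}\le\nu'_m\le\lambda'_m$ for all $m$, and it has probability
\be
\mathsf T(\nu,\lambda)=\prod_{m\ge1}p^{\lambda'_m-\nu'_m}\,q^{\mathbf 1[\lambda'_m<\nu'_{m-1}]}
=q\prod_{m\ge1}p^{\lambda'_m-\nu'_m}\,q^{\mathbf 1[\lambda'_{m+1}<\nu'_m]}.
\ee
On the other hand, by (\ref{rule}) the event $\lambda(t+1)\supseteq\lambda$ is the event $\lambda(t)\supseteq\nu$ with $\nu'_m=\max\{\lambda'_m-g_m,\lambda'_{m+1}\}$. This random $\nu$ is independent of $\lambda(t)$ and has distribution $\mathsf T(\nu,\lambda)/q$. So $q^tG_t$ satisfies the same master equation as $P_t$, and both have the same initial value. This proves (\ref{id}) in discrete time.

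For the TASEP one has $\dot G_t(\lambda)=\sum_\square[G_t(\lambda-\square)-G_t(\lambda)]$, summed over the removable boxes. The equation for $P_t$ has the additional term $-P_t(\lambda)$, because there is one more addable than removable box. This gives (\ref{id}) again.

Two consequences will be used. First,
\be
\label{mono}
P_t(\mu)\le P_t(\lambda)\qquad\text{whenever }\lambda\subseteq\mu .
\ee
Second, $P_t$ is the distribution of $\lambda$ under the joint law
\be
\label{mix}
\Prob[\lambda,\mu]=e^{-\alpha t}P_t(\mu)\,\mathbf 1[\lambda\subseteq\mu],
\ee
in which $\lambda$ is uniform among the subdiagrams of $\mu$ once $\mu$ is given.

\section{Comparison with local equilibrium}
\label{sec:coup}

Let $\eta$ be the configuration at time $t$, and let $\zeta$ have independent occupation numbers with $\E\zeta_x=\rho_x$. A function $f$ is called local if it depends on finitely many sites. We write $\tilde f(\rho)$ for its mean under the Bernoulli measure of constant density $\rho$, and $(\tau_x\eta)_y=\eta_{x+y}$.

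\begin{theorem}
\label{th1}
For the fragmentation process with fixed $0<p<1$ and for the TASEP, started from the step, $\eta$ and $\zeta$ can be coupled at each time $t$ so that
\be
\label{ham}
\#\{x:\eta_x\ne\zeta_x\}=O_*(t^{2/3})
\ee
and so that, for every fixed local function $f$,
\be
\label{strong}
\sup_I\Big|\sum_{x\in I}\Big(f(\tau_x\eta)-f(\tau_x\zeta)+\tilde f'(\rho_x)(\zeta_x-\rho_x)\Big)\Big|=O_*(t^{1/3}).
\ee
No coupling gives a smaller exponent in (\ref{ham}), or in (\ref{strong}) for $f=\eta_0$.
\end{theorem}

The estimate (\ref{ham}) alone would leave an error of order $t^{2/3}$ in $K_t$, larger than the fluctuations we are after. The content of (\ref{strong}) is that the discrepancies cancel, apart from removing the density fluctuations of $\zeta$.

We repeatedly use Burkholder's inequality \cite{Burk73}: for $1<r<\infty$, the $L^r$ norm of a sum of martingale differences is comparable to the $L^r$ norm of the square root of the sum of their squares. Put $\ell=\lceil t^{2/3}\rceil$. A sum of at most $\ell$ bounded martingale differences is then $O_*(t^{1/3})$.

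\subsection{Construction of the coupling}

We read the configuration from left to right, as in Marton's sequential coupling \cite{Mart86}. Define
\be
\pi_x=\Prob[\eta_x=1\mid\eta_y,\ y<x],\qquad \delta_x=\pi_x-\rho_x .
\ee
Given $\eta$, choose independent variables $\omega_x$, uniform on $[0,\pi_x]$ if $\eta_x=1$ and uniform on $(\pi_x,1]$ otherwise. Let $\cG_x$ be generated by $\eta_y,\omega_y$ for $y\le x$. Then $\omega_x$ is uniform on $[0,1]$ and independent of $\cG_{x-1}$, so $\zeta_x=\mathbf 1[\omega_x\le\rho_x]$ has the required law. The indicator $d_x=|\eta_x-\zeta_x|$ satisfies
\be
\label{dx}
\E[d_x\mid\cG_{x-1}]=|\delta_x|.
\ee

Pair each configuration that reads $10$ at $(x,x+1)$ with the one that reads $01$ there and agrees with it elsewhere. By (\ref{mono}) the first is at least as probable as the second. Therefore
\be
\label{super}
\E[\pi_{x+1}\mid\cG_{x-1}]=\E[\eta_{x+1}\mid\cG_{x-1}]\le\pi_x .
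\ee
So $\pi$ is a supermartingale in the space variable, with values in $[0,1]$. This is the key observation. For an exchangeable sequence $\pi$ would be a martingale, a property whose consequences are studied in \cite{Bert04}.

Let $B$ be an interval of length $\ell$. The variables $\eta_x-\pi_x$ are martingale differences, so (\ref{rigid}) gives
\be
\sum_{x\in B}\delta_x=\sum_{x\in B}(\eta_x-\rho_x)-\sum_{x\in B}(\eta_x-\pi_x)=O_*(t^{1/3}).
\ee
Iterating (\ref{super}) gives $\pi_x\ge\E[\eta_y\mid\cG_{x-1}]$ for all $y\ge x$. Averaging over $y$,
\be
\delta_x\ge\E\Big[\frac1\ell\sum_{y=x}^{x+\ell-1}(\eta_y-\rho_y)\,\Big|\,\cG_{x-1}\Big]-\frac{C\ell}t .
\ee
By (\ref{rigid}), the negative part $\delta_x^-$ is thus $O_*(t^{-1/3})$. Since $|\delta_x|=\delta_x+2\delta_x^-$, and since the $d_x-|\delta_x|$ are martingale differences by (\ref{dx}), we obtain
\be
\label{block}
\sum_{x\in B}|\delta_x|=O_*(t^{1/3}),\qquad\sum_{x\in B}d_x=O_*(t^{1/3}).
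\ee
The fan is covered by $O(t^{1/3})$ such intervals. To its right $d_x=\eta_x-\rho_x$, and to its left $d_x=\rho_x-\eta_x$. By (\ref{rigid}) there are only $O_*(t^{1/3})$ discrepancies outside the fan. This proves (\ref{ham}).

\subsection{Calculation of the error}

Fix $V>\max|v_\pm|$, an integer $R$ and a nonempty set $A\subseteq\{1,\dots,R\}$. Let $c_x$ be deterministic, with $|c_x|\le1$ and $c_x=0$ for $|x|>2Vt$. Put
\be
u_x(\eta)=c_x\prod_{i\in A}(\eta_{x-i}-\rho_{x-i}).
\ee
We first show that, uniformly in the coefficients $c_x$,
\be
\label{monom}
\sum_x\big[(\eta_x-\rho_x)u_x(\eta)-(\zeta_x-\rho_x)u_x(\zeta)\big]=O_*(t^{1/3}).
\ee
The left-hand side equals
\be
\label{split}
\sum_x\big[(\eta_x-\pi_x)u_x(\eta)-(\zeta_x-\rho_x)u_x(\zeta)\big]+\sum_x\delta_xu_x(\eta).
\ee
The terms of the first sum are martingale differences. Their squares are at most $C(|\delta_x|+d_x+\dots+d_{x-R})$, and these add up to $O_*(t^{2/3})$ by (\ref{block}). So the first sum is $O_*(t^{1/3})$.

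For the second sum, divide the lattice into consecutive blocks $B_i$ of length $\ell$. The $u_x(\zeta)$ are bounded martingale differences for the filtration $\cG_{x-\min A}$. Together with (\ref{block}) this gives
\be
\label{upart}
\sum_{x\in I}u_x(\eta)=O_*(t^{1/3})\qquad\text{for every interval $I$ inside a block.}
\ee
Let $U_i$ be the sum of $u_x(\eta)$ over $B_i$. Let $\bar\delta_i$ be the average of $\delta_x$ over $B_i$, and let $\theta_i(y)$ be the fraction of the sites of $B_i$ lying strictly to the right of $y$. For $x\in B_{i-1}$ we have the telescoping identity
\be
\delta_x=\bar\delta_i+\sum_{y\ge x}\theta_i(y)(\delta_y-\delta_{y+1}).
\ee
Hence
\be
\label{parts}
\sum_x\delta_xu_x(\eta)=\sum_i\bar\delta_iU_{i-1}+\sum_yY_y(\delta_y-\delta_{y+1}),
\ee
where, for $y\in B_i$,
\be
Y_y=\theta_i(y)U_{i-1}+\sum_{x\in B_i,\ x\le y}u_x(\eta).
\ee
The first sum on the right of (\ref{parts}) has $O(t^{1/3})$ nonzero terms, and each is $O_*(1)$ by (\ref{block}) and (\ref{upart}). In the second sum $Y_y$ is $\cG_{y-1}$-measurable, and $Y^*=\max_y|Y_y|=O_*(t^{1/3})$. From now on $y$ runs over an interval of length $O(t)$ outside which $Y_y=0$.

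We decompose
\be
\pi_y-\pi_{y+1}=\gamma_y+m_y,\qquad\gamma_y=\pi_y-\E[\pi_{y+1}\mid\cG_{y-1}].
\ee
The $m_y$ are martingale differences, and $\gamma_y\ge0$ by (\ref{super}). Telescoping shows that $\E[\sum_{y\ge x}\gamma_y\mid\cG_{x-1}]\le1$. By successive conditioning,
\be
\E\Big(\sum_y\gamma_y\Big)^r\le r!\;\E\sum_{y_1\le\dots\le y_r}\gamma_{y_1}\cdots\gamma_{y_r}\le r!\qquad(r=1,2,\dots).
\ee
Since $|\sum m_y|\le1+\sum\gamma_y$, Burkholder's inequality shows that every moment of $\sum m_y^2$ is bounded uniformly in $t$. Applying it once more, with $\sum Y_y^2m_y^2\le(Y^*)^2\sum m_y^2$ and H\"older's inequality, gives $\sum Y_ym_y=O_*(t^{1/3})$. Finally,
\be
\Big|\sum_yY_y\big(\gamma_y-\rho_y+\rho_{y+1}\big)\Big|\le Y^*\Big(1+\sum_y\gamma_y\Big)=O_*(t^{1/3}).
\ee
This bounds (\ref{parts}) and proves (\ref{monom}).

Now let $f$ be local. Outside $[-Vt,Vt]$ the summand of (\ref{strong}) vanishes except near the $O_*(t^{1/3})$ discrepancies outside the fan. So it suffices to treat each of the polynomially many intervals $I\subseteq[-Vt,Vt]$. Expand $f(\tau_x\eta)$ as a multilinear polynomial in the variables $\eta_y-\rho_y$, and do the same for $\zeta$. The constant terms cancel, and the terms of degree at least two are covered by (\ref{monom}). Since $\rho_{y+1}-\rho_y=O(1/t)$, the linear terms sum to
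\be
\sum_{x\in I}\tilde f'(\rho_x)(\eta_x-\rho_x)-\sum_{x\in I}\tilde f'(\rho_x)(\zeta_x-\rho_x)+O(1).
\ee
The second sum cancels the last term of (\ref{strong}). The first is $O_*(t^{1/3})$ by partial summation and (\ref{rigid}), because $\tilde f'(\rho_x)$ has bounded variation. This proves (\ref{strong}).

It remains to check optimality. For $f=\eta_0$ the summand of (\ref{strong}) is $\eta_x-\rho_x$ in any coupling, and the Tracy-Widom limit \cite{Joha00,Rako05} excludes exponents below $1/3$. For (\ref{ham}), take a small $\epsilon>0$ and place $ct^{1/3-2\epsilon}$ disjoint intervals of length $t^{2/3+2\epsilon}$ in the middle half of the fan. On each of them $\E|\sum(\zeta_x-\rho_x)|\ge ct^{1/3+\epsilon}$, whereas $\E|\sum(\eta_x-\rho_x)|\le Ct^{1/3+\epsilon/2}$. Every coupling therefore has at least $c't^{2/3-\epsilon}$ discrepancies on average. Theorem~\ref{th1} is proved.

\section{The number of fragments}
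\label{sec:frag}

\subsection{Asymptotic form of the distribution}

Let $f$ be a local function that vanishes on the empty and on the full lattice. Put $S_f=\sum_xf(\tau_x\eta)$ and
\be
\label{mv}
\kappa_f=\int\tilde f(\rho(v))\,dv,\qquad
\sigma_f^2=\int\Big[\sum_y\text{Cov}_\rho(f,f\circ\tau_y)-\chi\tilde f'(\rho)^2\Big]_{\rho=\rho(v)}dv ,
\ee
where the covariance refers to the Bernoulli measure. For $f=(1-\eta_0)\eta_1$ we have $S_f=K_t$, and the two integrands are $\chi$ and $\chi^2$. Changing variables with $|j''|=2pq/(1-p\rho)^3$ gives, for this $f$,
\be
\label{const}
\kappa=\frac{1+q}p+\frac{2q\ln q}{p^2},\qquad
\sigma^2=\frac{2q}{p^4}\Big[(1+4q+q^2)\ln\frac1q-3(1-q^2)\Big].
\ee
For the TASEP $|j''|=2$, so $\kappa=1/3$ and $\sigma^2=1/15$.

\begin{theorem}
\label{th2}
In the setting of Theorem~\ref{th1}, let $f$ be as above and let $\epsilon>0$.

(a) One has $\E S_f=\kappa_ft+O(t^{1/3+\epsilon})$ and $\operatorname{Var}S_f=\sigma_f^2t+O(t^{5/6+\epsilon})$. The variable $\bar S_f=(S_f-\kappa_ft)/\sqrt t$ converges to $\mathcal N(0,\sigma_f^2)$ in distribution and with all moments. If $\sigma_f>0$, the distribution functions differ uniformly by $O(t^{-1/6+\epsilon})$.

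(b) $\bar S_f$ is asymptotically independent of the current across any one bond. That is, for real $s$,
\be
\E\big[e^{is\bar S_f}g(J(x,t))\big]-e^{-s^2\sigma_f^2/2}\,\E\,g(J(x,t))\to0 ,
\ee
uniformly in $x$ and in functions $g$ with $|g|\le1$.

(c) Uniformly in the integer $n$,
\be
\Prob[K_t=n]=\frac1{\sqrt{2\pi\sigma^2t}}\exp\Big(-\frac{(n-\kappa t)^2}{2\sigma^2t}\Big)+o(t^{-1/2}).
\ee
\end{theorem}

To prove (a), we use (\ref{strong}) to write
\be
S_f=\sum_xX_x+O_*(t^{1/3}),\qquad X_x=f(\tau_x\zeta)-\tilde f'(\rho_x)(\zeta_x-\rho_x).
\ee
The $X_x$ are bounded, have a fixed range of dependence, and vanish outside an interval of length $O(t)$. Their sum has mean $\kappa_ft+O(1)$. Its variance is $\sigma_f^2t+O(1)$, because $\sum_y\text{Cov}_\rho(f,\eta_y)=\chi\tilde f'(\rho)$. After centring, such a sum has $L^r$ norms $O(\sqrt t)$. If $\sigma_f>0$, its distribution function is within $O(t^{-1/2})$ of the Gaussian one, by the Berry-Esseen theorem for finitely dependent variables \cite{Chen04}. The remainder contributes $O_*(t^{-1/6})$ to $\bar S_f$, and (a) follows.

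For (b), write $S_f=S^-+S^++O(1)$, where $S^-$ collects the terms depending only on sites $y\le x$, and $S^+$ those depending only on sites $y>x$. By particle conservation, $J=J(x,t)$ can be read off from either half of the configuration. By (\ref{strong}), $S^+$ is within $O_*(t^{1/3})$ of a function of the $\omega_y$ with $y>x$, and these are independent of $\cG_x$. With $z=s/\sqrt t$ this gives
\be
\E\big[e^{izS_f}g(J)\big]=\E\,e^{izS^+}\;\E\big[e^{izS^-}g(J)\big]+o(1).
\ee
The proof of (\ref{strong}) used only (\ref{rigid}), (\ref{mono}), and the fact that $\rho_x$ decreases from $1$ to $0$ within $|x|=O(t)$ in steps $O(1/t)$. These properties are preserved by the map $\eta_y\to1-\eta_{1-y}$, $\rho_y\to1-\rho_{1-y}$, which transposes the diagram. So we may also read the configuration from right to left, which gives
\be
\E\big[e^{izS^-}g(J)\big]=\E\,e^{izS^-}\;\E\,g(J)+o(1).
\ee
Both errors are uniform in $x$ and $g$. Comparing with the case $g=1$ and using (a) proves (b).

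For (c), we use the representation (\ref{mix}) and divide the lattice into groups of four consecutive sites. Switching a group from $1100$ to $1010$ adds one box to $\lambda$ and raises $K$ by one. Call a group free if it reads one of these two words and both words are compatible with $\lambda\subseteq\mu$. Different groups change $J_\lambda$ at different bonds, so switching a free group does not alter the set of free groups. Given $\mu$, this set and the configuration outside it, the free groups are therefore independent fair coins.

Every group that reads $1010$ is free. In $\zeta$ the number of such groups is a sum of independent indicators with mean of order $t$. By (\ref{ham}), $\eta$ has at least $ct$ of them except with probability $O(t^{-1})$. Consequently
\be
|\E\,e^{izK_t}|\le|\cos(z/2)|^{ct}+O(t^{-1}),\qquad|z|\le\pi .
\ee
In the Fourier inversion formula for $\sqrt t\,\Prob[K_t=n]$, the range $|z|>Q/\sqrt t$ thus contributes at most $C\int_Q^\infty e^{-c's^2}ds+O(t^{-1/2})$. On the remaining range we use (a). Letting $t\to\infty$ and then $Q\to\infty$ proves (c).

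Since $S_f$ is linear in $f$, part (a) also gives a joint Gaussian limit for the numbers of fragments of finitely many prescribed sizes. The covariances follow from (\ref{mv}) by polarization. The number of fragments of size $n$ grows at the rate $\int_0^1\rho^n(1-\rho)^2|j''|\,d\rho$, which is $4/[(n+1)(n+2)(n+3)]$ for the TASEP.

\subsection{Large deviations}

For $y<1$ define
\be
\psi(y)=\int_0^1\frac{dz}{1-yz^2}=\frac{\operatorname{artanh}\sqrt y}{\sqrt y}.
\ee

\begin{theorem}
\label{th3}
In the setting of Theorem~\ref{th1}, the limit $\Lambda(s)=\lim_{t\to\infty}t^{-1}\ln\E\,e^{sK_t}$ exists for all real $s$. It is
\be
\label{Lam}
\Lambda(s)=\frac{2p}{1+q}\,\psi\Big(1-\frac{4qe^{-s}}{(1+q)^2}\Big)+\ln q
\ee
for the fragmentation process, and $\Lambda(s)=\psi(1-e^{-s})-1$ for the TASEP. The variable $K_t/t$ satisfies a large deviation principle with speed $t$ and rate function $\sup_s[sk-\Lambda(s)]$. This rate is finite exactly for $0\le k\le p/(2-p)$, respectively $0\le k\le1/2$.
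\end{theorem}

Our starting point is the following exact consequence of (\ref{id}):
\be
\label{gen}
\E\,e^{sK_t}=e^{-\alpha t}\,\E\,Z_s(\lambda(t)),\qquad Z_s(\mu)=\sum_{\lambda\subseteq\mu}e^{sK(\lambda)} .
\ee
There are $\binom nk\binom{L-n}k$ words of length $L$ with $n$ ones and $k$ occurrences of $01$. By Stirling's formula, the sum of $e^{sk}$ over all words with given $L$ and $n$ is $\exp[L\varphi_s(n/L)+O(\ln L)]$, where
\be
\label{phi}
\varphi_s(\rho)=\max_{0\le k\le\min(\rho,1-\rho)}\Big[sk+\rho\,\mathcal H\Big(\frac k\rho\Big)+(1-\rho)\,\mathcal H\Big(\frac k{1-\rho}\Big)\Big]
\ee
and $\mathcal H(y)=-y\ln y-(1-y)\ln(1-y)$. Up to sign, $\varphi_s$ is the free energy of an Ising chain at fixed density. It is continuous and vanishes at $0$ and $1$. It is concave, because the bracket is jointly concave in $(\rho,k)$. We show that
\be
\label{goal}
\lim_{t\to\infty}\frac1t\ln\E\,Z_s(\lambda(t))=\Phi(s):=\int\varphi_s(\rho(v))\,dv .
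\ee
For $s=0$, a similar count of subdiagrams appears in \cite{Corw20}.

\subsubsection{Upper bound}

For any $\beta>0$,
\be
Z_s(\mu)\le e^{|s|\mu_1}\binom{\mu_1+\mu'_1}{\mu_1}\le(e^{|s|}/\beta)^{\mu_1}(1+\beta)^{\mu_1+\mu'_1}.
\ee
In discrete time $\lambda_1(t)\le t$, and $\lambda'_1(t)$ is a sum of $t$ independent geometric variables. For the TASEP both are Poisson variables with mean $t$. Taking $\beta$ small gives $\E Z_s^2\le e^{C_1t}$ for some $C_1$. By the Cauchy-Schwarz inequality, an event of probability at most $e^{-C_1t}$ contributes at most $1$ to $\E Z_s$. Such an event can be discarded, because $Z_s\ge1$.

Choose $V>\max|v_\pm|$ so large that $\max\{\lambda_1(t),\lambda'_1(t)\}\ge Vt-1$ has probability at most $\frac12e^{-C_1t}$. Divide $[-V,V]$ by points $v_0<\dots<v_m$ into intervals of equal length $h$. Put $x_i=[v_it]$, and let $\bar\rho_i$ be the average of $\rho$ over the $i$th interval. Fix $\epsilon>0$. By (\ref{fast}) we may also assume that $J(x_i,t)\le t\cJ(v_i)+\epsilon t$ for all $i$.

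Every $\lambda\subseteq\lambda(t)$ then agrees with the step outside $(x_0,x_m]$. Its densities $r_i$ in the blocks $(x_{i-1},x_i]$ satisfy
\be
\label{major}
h\sum_{i>n}(r_i-\bar\rho_i)\le\epsilon+o(1)\quad(0<n<m),\qquad\sum_{i=1}^m(r_i-\bar\rho_i)=o(1).
\ee
Suppose first that the right-hand sides are zero. Since $\bar\rho_i$ is nonincreasing, $(r_i)$ then majorizes $(\bar\rho_i)$, and Karamata's inequality for concave functions gives $\sum\varphi_s(r_i)\le\sum\varphi_s(\bar\rho_i)$. By compactness, the same holds under (\ref{major}) with an error that vanishes as $t\to\infty$ and $\epsilon\to0$.

There are polynomially many choices of $(r_i)$, and the block boundaries change $K$ by at most $m+1$. Therefore
\be
\limsup_{t\to\infty}\frac1t\ln\E\,Z_s(\lambda(t))\le h\sum_i\varphi_s(\bar\rho_i),
\ee
and the right-hand side tends to $\Phi(s)$ as $h\to0$.

\subsubsection{Lower bound}

Fix $0<\theta<\theta'<1$. Consider all diagrams that follow the Euler shape of the earlier time $\theta t$ at the grid points:
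\be
\label{family}
J_\lambda(x_i)=\big\lfloor\theta t\,\cJ(x_i/\theta t)\big\rfloor,\qquad i=0,\dots,m .
\ee
We have $\partial_\theta[\theta\cJ(v/\theta)]=j(\rho(v/\theta))$. So there is a $c>0$ with $\cJ(v)-\theta\cJ(v/\theta)\ge c$ on $[\theta'v_-,\theta'v_+]$. Take $h<c/2$, and so small that all blocks meeting the smaller fan $[\theta v_-,\theta v_+]$ lie in this interval.

In those blocks the diagrams (\ref{family}) obey $J_\lambda(x)\le t\cJ(x/t)-ct/2+1$. In all other blocks $J_\lambda(x)$ has its minimal value $x^-$. By (\ref{rigid}), all these diagrams are contained in $\lambda(t)$ with probability tending to one. Counting them block by block and applying Jensen's inequality in each block gives
\be
\liminf_{t\to\infty}\frac1t\ln\E\,Z_s(\lambda(t))\ge\int\varphi_s(\rho(v/\theta))\,dv=\theta\,\Phi(s).
\ee
Letting $\theta\to1$ proves (\ref{goal}).

By (\ref{gen}), $\Lambda=\Phi-\alpha$, and the evaluation of $\Phi$ in Appendix~\ref{app:phi} gives the stated formulas. Since $\Lambda$ is finite and differentiable on the real line, the G\"artner-Ellis theorem \cite{Demb98} yields the large deviation principle. The domain of the rate function follows from $\psi(y)\to0$ as $y\to-\infty$ and $\psi(y)=\frac12\ln\frac4{1-y}+o(1)$ as $y\to1$. Theorem~\ref{th3} is proved.

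\section{Conclusions}
\label{sec:concl}

For the step initial condition, the fragments are distributed like the clusters of a lattice gas that is locally in equilibrium but whose coarse density profile is held fixed. This accounts for the subtracted term in the variance (\ref{mv}), and for the appearance of the Ising free energy at fixed density in the large deviations. The random matrix formula enters the derivation only through the bounds (\ref{fast}) and (\ref{rigid}). The rest follows from the identity (\ref{id}), which makes the conditional occupation probability a supermartingale in space.

We have not treated other deterministic initial states. For these the monotonicity (\ref{mono}) fails in general, and a substitute for (\ref{super}) would be needed. The joint distribution of $K_t$ at different times also remains open.

\appendix

\section{Uniform bound on the current}
\label{app:rigid}

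We prove (\ref{rigid}). In this appendix $q$ is to be read as $1$ for the TASEP. Fix $x$ with $v_-\le x/t\le v_+$. Let $\mathcal K(x)=J(x,t)-x^-$ and $k_0=t\cJ(x/t)-x^-$.

The orthonormal polynomials $Q_k$ for the weight $w$ of (\ref{ens}), taken with positive leading coefficients, are Meixner or Laguerre polynomials. With $m=k+x^+$ and $n=k+x^-$, their three-term recurrence reads
\be
\label{rec}
yQ_k=a_{k+1}Q_{k+1}+(m+qn+q)Q_k+a_kQ_{k-1},\qquad a_k=\sqrt{qmn}.
\ee
Let $s_k$ be the sum of the three coefficients, and put $e(k)=(\sqrt m+\sqrt{qn})^2$ for real $k\ge0$. The function $e$ is concave, and one checks directly that
\be
\label{facts}
e'\ge1,\qquad e(k_0)=T,\qquad e(k)\le s_k\le e(k+1),\qquad0\le a_{k+1}-a_k\le e(k+1)-e(k).
\ee
Also $a_k\le Ct$ for all $k$ used below.

By Andr\'eief's identity, (\ref{ens}) says that $\Prob[\mathcal K(x)\ge L]=\det(1-\mathsf M)$, where $\mathsf M_{ik}=\int_{y\ge T}Q_iQ_k\,dw$ for $0\le i,k<L$. Since $0\le\mathsf M\le1$,
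\be
\label{tr}
1-\operatorname{tr}\mathsf M\le\Prob[\mathcal K(x)\ge L]\le e^{-\operatorname{tr}\mathsf M}.
\ee
Fix a small $\epsilon>0$, put $H=t^{1/3+\epsilon}$ and $b=\lceil t^{1/3}\rceil$, and let $t$ be large.

First take $L=\lfloor k_0-H\rfloor$, assuming it is positive, and let $y\ge T$. With $F_k=a_k(Q_k-Q_{k-1})$, the recurrence becomes
\be
F_{k+1}-F_k=(y-s_k)Q_k,\qquad F_0=0 .
\ee
For $k<k_1=\lfloor k_0-H/2\rfloor$ we have $y-s_k\ge H/2$ by (\ref{facts}). By induction, $Q_k(y)$ is positive and increasing in $k$ up to $k_1$, and $F_{k+i}\ge iHQ_k/2$ for $k+i\le k_1$. Hence
\be
Q_{k+b}\ge\Big(1+\frac{Hb^2}{4Ct}\Big)Q_k\ge2Q_k\qquad(k+b\le k_1).
\ee
So $0<Q_k(y)\le e^{-ct^\epsilon}Q_{k_1}(y)$ for all $k<L$. As $Q_{k_1}$ is normalized, (\ref{tr}) gives $\Prob[\mathcal K(x)<L]\le Cte^{-ct^\epsilon}$.

Next take $L=\lceil k_0+H\rceil$. Choose at least $ct^\epsilon$ disjoint integer intervals $[k_2,k_2+b]$ inside $[k_0+H/2,L-1]$. On each, let $(f_k)$ be the unit vector proportional to $\sin^2(\pi(k-k_2)/b)$, extended by zero, and put $\phi=\sum f_kQ_k$. By (\ref{rec}), the coefficient of $Q_k$ in $(y-e(k_2))\phi$ is
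\be
(s_k-e(k_2))f_k+a_k(f_{k+1}-2f_k+f_{k-1})+(a_{k+1}-a_k)(f_{k+1}-f_k).
\ee
Write $g=e'(k_2)\ge1$. By (\ref{facts}) and concavity, this vector has norm at most $C(gb+t/b^2+g/b)\le C'gb$. Concavity also gives $e(k_2)-T\ge gH/2$. Chebyshev's inequality then yields
\be
\int_{y<T}\phi^2\,dw\le(2C'b/H)^2\le\tfrac12 .
\ee
The polynomials $\phi$ are orthonormal and have degree less than $L$, so $\operatorname{tr}\mathsf M\ge ct^\epsilon/2$. By (\ref{tr}), $\Prob[\mathcal K(x)\ge L]\le e^{-ct^\epsilon/2}$.

Both tail bounds are uniform in $x$. Moreover $0\le\mathcal K(x)\le\lambda_1(t)$, and the $L^r$ norms of $\lambda_1(t)$ are $O(t)$. So the maximum of $|\mathcal K(x)-k_0|$ over the fan is $O_*(t^{1/3})$. Outside the fan $k_0=0$, and $\mathcal K(x)$ is at most its value at the nearest site inside the fan, where $k_0\le1$. Finally $\sum_{y>x}\rho_y=t\cJ(x/t)+O(1)$, and (\ref{rigid}) follows.

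\section{The function $\Phi$}
\label{app:phi}

Put $a=1-e^{-s}$ and $D=\sqrt{1-4a\chi}$. The maximizer $k$ in (\ref{phi}) satisfies $(\rho-k)(1-\rho-k)=(1-a)k^2$. Thus $\chi=k(1-ak)$, $D=1-2ak$ and $dk/d\rho=(1-2\rho)/D$. Differentiating (\ref{phi}) gives
\be
\varphi_s'=\ln\frac{\rho(1-\rho-k)}{(1-\rho)(\rho-k)},\qquad
\varphi_s''=\frac1\chi-\frac2{kD}=-\frac1{\chi D}.
\ee
We integrate by parts twice. The boundary terms vanish, since $\varphi_s$ and $j$ vanish at $0$ and $1$, and $\varphi_s'$ diverges only logarithmically. Therefore
\be
\Phi(s)=-\int_0^1\varphi_s\,j''\,d\rho=\int_0^1\frac{j(\rho)}{\chi}\,\frac{d\rho}D .
\ee
The variable $z=(2\rho-1)/D$ runs from $-1$ to $1$, and
\be
\frac{d\rho}D=\frac{dz}{2(1-az^2)},\qquad(2\rho-1)^2=\frac{(1-a)z^2}{1-az^2}.
\ee
For the TASEP $j/\chi=1$, so $\Phi(s)=\psi(a)$. For the fragmentation process we symmetrize $j/\chi=p/(1-p\rho)$ under $\rho\to1-\rho$. This gives $2p(1+q)/[(1+q)^2-p^2(2\rho-1)^2]$, and hence
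\be
\Phi(s)=\int_0^1\frac{2p(1+q)\,dz}{(1+q)^2(1-az^2)-p^2(1-a)z^2}
=\frac{2p}{1+q}\,\psi\Big(1-\frac{4qe^{-s}}{(1+q)^2}\Big).
\ee

\end{document}
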